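# A Short Proof of the Regret Guarantee for Equitable Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a seller who auctions one item to two groups of bidders and knows only an upper bound on each nonnegative private value. At every bid profile, the minority group must receive at least $\gamma$ times as much as the majority group. Wang, Koçyiğit and Rujeerapaiboon proposed a closed-form mechanism for this setting. They proved that its worst-case ex-post regret is within an explicit factor $\lambda$ of the optimum over dominant-strategy, ex-post individually rational, equitable mechanisms. We give a short, self-contained proof of this theorem, with the same mechanism and factor, for every $\gamma>0$, all nonempty groups and all positive upper bounds. The mechanism turns out to be the Vickrey–Clarke–Groves (VCG) mechanism of a seller who acts as if supply had an exponential cost. This cost is never below the hindsight benchmark, so the regret is at most the VCG budget deficit, which has only three terms. We also show that the regret bound is attained and that $\lambda\to1$ at an explicit rate in both equity limits. When the two groups have the same maximum value, we prove the bound $\lambda<1.31$, previously found numerically.

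## 1. Introduction

Public sellers often reserve part of what they auction for a target group, such as small businesses (Athey et al. 2013). A seller who rarely holds such auctions may also have no reliable estimate of what the bidders will pay. Wang, Koçyiğit and Rujeerapaiboon (2025), henceforth WKR, combine these two features in a minimax regret problem with an ex-post equity constraint. Their main result is an approximation guarantee for an explicit set-aside mechanism.

The proof in WKR has three parts. Feasibility is established by checking monotonicity of the allocation group by group. The upper bound on regret comes from evaluating three payment integrals in two regimes of the bids. The lower bound comes from two reductions to the minimax theorem of Koçyiğit et al. (2024).

This paper makes the following contributions.

- We identify the mechanism of WKR as a VCG mechanism with a fictitious exponential cost. Feasibility follows at once. The same observation bounds the regret at every bid profile by one three-term expression, and no payment integral has to be evaluated.
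- We prove the lower bound directly, by integrating one inequality for one bidder. The same argument covers both groups, so the whole guarantee rests on elementary calculus.
- We show that the upper bound is the exact worst-case regret of the mechanism. We replace the case analysis behind asymptotic optimality by an explicit estimate, and we prove $\lambda<1.31$ for groups with equal maximum values.

We do not revisit the results of WKR on unit prices or on revenue maximization under a known distribution.

**Related Literature.** The closest work is WKR, which contains the only earlier proof of the theorem that we know of. The model, the mechanism and the constants are theirs. Our three-term expression also appears in one case of their proof, as the outcome of the integration. Our final step, raising the top majority value to its maximum, is taken from them. What we add is the VCG representation and the derivation it permits. Auctions with group fairness constraints imposed in expectation are studied by Pai and Vohra (2012) and Fallah et al. (2024).

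The logarithmic allocation rule and the constant $1/e$ come from the single-buyer analysis of Bergemann and Schlag (2008). Koçyiğit et al. (2024) and Zhang (2022) extend that analysis to several bidders and items. Our lower bound is a differential form of the equal-revenue argument in this literature. Like Zhang, we apply it to profiles at which only one bidder values the item.

The VCG mechanism is due to Vickrey (1961), Clarke (1971) and Groves (1973). Adding an allocation-dependent term to its objective gives an affine maximizer (Roberts 1979). Likhodedov and Sandholm (2004) use such terms to raise revenue, and Huang and Kannan (2012) use an entropy term to obtain privacy. We use one to analyze regret.

**Organization.** Section 2 sets up the model, and Section 3 states the results. All proofs are in Appendix A.

**Notation.** We write $|\mathbf z|=\sum_k z_k$ and $t^+=\max\{t,0\}$. The $k$th unit vector is $\mathbf 1_k$, and $(t,\mathbf v_{-k})$ is $\mathbf v$ with its $k$th entry replaced by $t$. Logarithms are natural.

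## 2. Problem Formulation

The finite set $\mathcal I$ of bidders is divided into two nonempty groups, $\mathcal I^{\min}$ and $\mathcal I^{\mathrm{maj}}$. Bidder $k$ has a value $v_k\in[0,\overline v_k]$, where $\overline v_k>0$, and $\mathcal V$ is the product of these intervals. Given the equity level $\gamma>0$, set
$$
p=\frac{\gamma}{1+\gamma},\qquad s=\frac1{1+\gamma},\qquad A=\max_{k\in\mathcal I^{\min}}\overline v_k,\qquad B=\max_{k\in\mathcal I^{\mathrm{maj}}}\overline v_k .
$$
WKR write $\overline v^{\min}$ and $\overline v^{\mathrm{maj}}$ for $A$ and $B$. An allocation is admissible if it respects supply and equity, that is, if it lies in
$$
\mathcal Q=\Big\{\mathbf z\ge \mathbf 0:\ |\mathbf z|\le1,\ \sum_{k\in\mathcal I^{\min}}z_k\ge\gamma\sum_{k\in\mathcal I^{\mathrm{maj}}}z_k\Big\}.
$$
The equity inequality says that the majority group receives at most $s|\mathbf z|$.

A mechanism consists of bounded Borel allocation and payment rules $(\mathbf q,\mathbf m)$ on $\mathcal V$. Under truthful bidding, bidder $k$ has utility $\pi_k(\mathbf v)=v_kq_k(\mathbf v)-m_k(\mathbf v)$. The feasible set $\mathcal M$ contains the mechanisms such that, for all $\mathbf v\in\mathcal V$, $k\in\mathcal I$ and $t\in[0,\overline v_k]$, we have $\mathbf q(\mathbf v)\in\mathcal Q$ and
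$$
\pi_k(t,\mathbf v_{-k})\ge\pi_k(\mathbf v)+(t-v_k)\,q_k(\mathbf v),\tag{IC}
$$
$$
\pi_k(\mathbf v)\ge0.\tag{IR}
$$
The right side of (IC) is the utility of a bidder who has value $t$ and reports $v_k$.

At a profile $\mathbf v$, let $i$ and $j$ be the highest minority and majority bidders, with ties going to the smaller index. Put $x=v_i$ and $y=v_j$. The hindsight benchmark is
$$
W(\mathbf v)=s\max\{x,y\}+px=\max\{x,\ px+sy\},\tag{1}
$$
and its largest value is $\overline\ell=\max\{A,\ pA+sB\}$. The regret of a mechanism and the optimal worst-case regret are
$$
\operatorname{REG}_{(\mathbf q,\mathbf m)}(\mathbf v)=W(\mathbf v)-\sum_{k\in\mathcal I}m_k(\mathbf v),\qquad
\operatorname{REG}^\star=\inf_{(\mathbf q,\mathbf m)\in\mathcal M}\ \sup_{\mathbf v\in\mathcal V}\ \operatorname{REG}_{(\mathbf q,\mathbf m)}(\mathbf v).
$$

### Preliminaries

Since the majority group receives at most $s|\mathbf z|$, every $\mathbf z\in\mathcal Q$ satisfies
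$$
\mathbf v\cdot\mathbf z\le x|\mathbf z|+(y-x)^+s|\mathbf z|=|\mathbf z|\,W(\mathbf v).\tag{2}
$$
Equality holds for $\mathbf z=r\,\mathbf a(\mathbf v)$ with $r\in[0,1]$, where $\mathbf a(\mathbf v)\in\mathcal Q$ is the allocation
$$
\mathbf a(\mathbf v)=\begin{cases}\mathbf 1_i&\text{if }y\le x,\\ p\,\mathbf 1_i+s\,\mathbf 1_j&\text{if }y>x.\end{cases}
$$
We also use the standard envelope formula (see Myerson 1981).

**Lemma 1.** *Suppose that $F:[0,b]\to\mathbb R$ and $f:[0,b]\to[0,1]$ satisfy $F(t')\ge F(t)+(t'-t)f(t)$ for all $t,t'$. Then $f$ is non-decreasing and $F(t)=F(0)+\int_0^tf$.*

## 3. Worst-Case Regret Minimization

Theorems 1 and 2 and Corollary 1 below have the same numbers in WKR.

### 3.1. Lower Bound on the Optimal Regret

**Theorem 1 (Lower Bound).** *We have $\operatorname{REG}^\star\ge\frac1e\max\{A,\,sB\}$.*

### 3.2. The Mechanism and Its Regret

Let $\varphi(t)=(1+\log t)^+$, with $\varphi(0)=0$. The mechanism of WKR is
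$$
\hat{\mathbf q}(\mathbf v)=\varphi\big(W(\mathbf v)/\overline\ell\big)\,\mathbf a(\mathbf v),\qquad
\hat m_k(\mathbf v)=v_k\hat q_k(\mathbf v)-\int_0^{v_k}\hat q_k(t,\mathbf v_{-k})\,\mathrm dt .\tag{3}
$$
This is the set-aside form given in their Remark 3.

For $t\in[0,1]$, define
$$
h(t)=\max_{r\in[0,1]}\big\{rt-e^{r-1}\big\}.
$$
The objective has derivative $t-e^{r-1}$ in $r$, so the maximizer is $r=\varphi(t)$. Consequently,
$$
e^{\varphi(t)-1}=\max\{t,1/e\},\qquad h(t)=\max\{t,1/e\}\log\max\{t,1/e\}.\tag{4}
$$
As a maximum of affine functions with slopes in $[0,1]$, the function $h$ is convex, non-decreasing and 1-Lipschitz. It equals its minimum $-1/e$ on $[0,1/e]$.

The appearance of $\varphi$ as a maximizer suggests giving the seller a fictitious cost $c$ and considering the largest net surplus $H$:
$$
c(\mathbf z)=\overline\ell\,e^{|\mathbf z|-1},\qquad H(\mathbf v)=\max_{\mathbf z\in\mathcal Q}\big\{\mathbf v\cdot\mathbf z-c(\mathbf z)\big\}.
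$$

**Proposition 1 (VCG Representation).** *For all $\mathbf v\in\mathcal V$ and $k\in\mathcal I$:*

*(i) The maximum defining $H(\mathbf v)$ is attained at $\hat{\mathbf q}(\mathbf v)$. Moreover, $H(\mathbf v)=\overline\ell\,h(W(\mathbf v)/\overline\ell)$ and $c(\hat{\mathbf q}(\mathbf v))=\max\{W(\mathbf v),\overline\ell/e\}$.*

*(ii) Under $(\hat{\mathbf q},\hat{\mathbf m})$, bidder $k$ has utility $\pi_k(\mathbf v)=H(\mathbf v)-H(0,\mathbf v_{-k})$.*

*In particular, $(\hat{\mathbf q},\hat{\mathbf m})\in\mathcal M$.*

By part (i), the fictitious cost covers the benchmark. The regret is therefore at most the budget deficit, that is, cost minus revenue. By part (ii), this deficit equals
$$
H(\mathbf v)-H(0,\mathbf v_{-i})-H(0,\mathbf v_{-j}),
$$
because only $i$ and $j$ are served. These three terms explain the constants of WKR, which in our notation are
$$
\beta^\star=\max\Big\{\frac{sB}{\overline\ell},\frac1e\Big\},\qquad
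\theta^\star=\max_{u\in\mathcal U}\Big\{h\Big(\frac{pu+sB}{\overline\ell}\Big)-h\Big(\frac u{\overline\ell}\Big)\Big\},
$$
with $\mathcal U=\{u\in[0,A]:pu+sB\ge\overline\ell/e\}$. Note that $\beta^\star\log\beta^\star=h(sB/\overline\ell)$. The set $\mathcal U$ can be empty, for example when $A=1$ and $B=\gamma=0.1$. In that case we put $\theta^\star=-\infty$.

**Theorem 2 (Upper Bound).** *For every $\mathbf v\in\mathcal V$,*
$$
\operatorname{REG}_{(\hat{\mathbf q},\hat{\mathbf m})}(\mathbf v)\le\overline\ell\,\max\Big\{\frac1e,\ \theta^\star-\beta^\star\log\beta^\star\Big\}.
$$

### 3.3. Approximation Ratio and Asymptotic Optimality

Dividing the bound in Theorem 2 by the bound in Theorem 1 gives the main result of WKR.

**Corollary 1 (Approximation Factor).** *The feasible mechanism $(\hat{\mathbf q},\hat{\mathbf m})$ has regret at most $\lambda\operatorname{REG}^\star$ at every profile, where*
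$$
\lambda=\frac{\overline\ell\,\max\{1,\ e(\theta^\star-\beta^\star\log\beta^\star)\}}{\max\{A,\ sB\}}.
$$

The next proposition collects three further consequences, none of which is needed for the corollary.

**Proposition 2.** *(i) The bound in Theorem 2 is attained at some $\mathbf v\in\mathcal V$.*

*(ii) We have*
$$
1\le\lambda\le1+(1+e)\,\frac{\min\{\gamma,\ B/A\}}{1+\gamma}.
$$
*Hence, for fixed $A$ and $B$, the factor $\lambda$ tends to one as $\gamma\downarrow0$ and as $\gamma\uparrow\infty$.*

*(iii) If $A=B$, then $\lambda<1.31$ for every $\gamma>0$.*

WKR prove the two limits in (ii) without stating a rate, and they obtain (iii) numerically.

## References

Athey S, Coey D, Levin J (2013) Set-asides and subsidies in auctions. *American Economic Journal: Microeconomics* 5(1):1–27.

Bergemann D, Schlag KH (2008) Pricing without priors. *Journal of the European Economic Association* 6(2–3):560–569.

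Clarke EH (1971) Multipart pricing of public goods. *Public Choice* 11:17–33.

Fallah A, Jordan MI, Ulichney A (2024) Fair allocation in dynamic mechanism design. *Advances in Neural Information Processing Systems* 37.

Groves T (1973) Incentives in teams. *Econometrica* 41(4):617–631.

Huang Z, Kannan S (2012) The exponential mechanism for social welfare: Private, truthful, and nearly optimal. *Proceedings of FOCS 2012*.

Koçyiğit Ç, Kuhn D, Rujeerapaiboon N (2024) Regret minimization and separation in multi-bidder, multi-item auctions. *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.0275.

Likhodedov A, Sandholm T (2004) Methods for boosting revenue in combinatorial auctions. *Proceedings of AAAI 2004*.

Myerson RB (1981) Optimal auction design. *Mathematics of Operations Research* 6(1):58–73.

Pai MM, Vohra R (2012) Auction design with fairness concerns: Subsidies vs. set-asides. Working paper.

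Roberts K (1979) The characterization of implementable choice rules. In Laffont JJ, ed., *Aggregation and Revelation of Preferences* (North-Holland).

Vickrey W (1961) Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16(1):8–37.

Wang R, Koçyiğit Ç, Rujeerapaiboon N (2025) Equitable auction design with provable regret guarantees. arXiv:2502.08369. Numbered results refer to the version with this title.

Zhang W (2022) Auctioning multiple goods without priors. arXiv:2204.13726.

## Appendix

### A. Proofs

Dividing all values and payments by $\overline\ell$ divides all regrets by $\overline\ell$ and leaves $\hat{\mathbf q}$, $\beta^\star$, $\theta^\star$ and $\lambda$ unchanged. We therefore assume $\overline\ell=1$, and we write $W$ for $W(\mathbf v)$.

**Proof of Lemma 1.** For $t<t'$, the hypothesis gives
$$
(t'-t)f(t)\le F(t')-F(t)\le(t'-t)f(t').
$$
So $f$ is non-decreasing. Summing over any partition of $[0,t]$ places $F(t)-F(0)$ between the lower and upper Riemann sums of $f$. $\square$

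**Proof of Theorem 1.** Take a mechanism in $\mathcal M$ with worst-case regret $R$. Fix a bidder $k$, put $b=\overline v_k$, and consider the profiles $t\mathbf 1_k$ for $t\in[0,b]$. Write $q(t)$, $m(t)$ and $\pi(t)$ for this bidder's allocation, payment and utility. The benchmark is $\kappa t$, where $\kappa=1$ for a minority bidder and $\kappa=s$ for a majority bidder.

By (IR), the other bidders pay at most zero, so $m(t)\ge\kappa t-R$. By (2), $tq(t)\le\kappa t$, and hence $0\le\pi(t)\le R$. By (IC) and Lemma 1, $\pi$ is Lipschitz and $\pi'=q$ almost everywhere. Thus, for almost every $t$,
$$
\frac{\mathrm d}{\mathrm dt}\,\frac{\pi(t)-R}{t}=\frac{m(t)+R}{t^2}\ge\frac\kappa t .
$$
Integrating over $[b/e,b]$ gives
$$
\kappa\le\frac{\pi(b)-R}{b}+\frac{R-\pi(b/e)}{b/e}\le\frac{eR}{b}.
$$
So $R\ge\kappa\,\overline v_k/e$ for every $k$, which is the claim. $\square$

**Proof of Proposition 1.** For $\mathbf z\in\mathcal Q$ with $|\mathbf z|=r$, inequality (2) gives $\mathbf v\cdot\mathbf z-c(\mathbf z)\le rW-e^{r-1}$, with equality at $\mathbf z=r\,\mathbf a(\mathbf v)$. The best choice of $r$ is $\varphi(W)$. Together with (4), this proves (i).

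The allocation $\hat{\mathbf q}(\mathbf v)$ remains available when bidder $k$'s value changes to $t$, so
$$
H(t,\mathbf v_{-k})\ge H(\mathbf v)+(t-v_k)\,\hat q_k(\mathbf v).\tag{5}
$$
By Lemma 1 and (3),
$$
H(\mathbf v)-H(0,\mathbf v_{-k})=\int_0^{v_k}\hat q_k(t,\mathbf v_{-k})\,\mathrm dt=\pi_k(\mathbf v)\ge0 .
$$
This proves (ii) and (IR). Subtracting $H(0,\mathbf v_{-k})$ from both sides of (5) gives (IC). Finally, $\hat{\mathbf q}(\mathbf v)\in\mathcal Q$, and the formulas in (i) and (ii) show that both rules are bounded and Borel. $\square$

**Proof of Theorem 2.** A bidder other than $i$ and $j$ receives nothing and, by monotonicity (Lemma 1), would receive nothing at any lower bid. Such a bidder pays zero. The revenue is therefore $\mathbf v\cdot\hat{\mathbf q}(\mathbf v)-\pi_i(\mathbf v)-\pi_j(\mathbf v)$. Since $W\le c(\hat{\mathbf q}(\mathbf v))$, Proposition 1 yields
$$
\begin{aligned}
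\operatorname{REG}_{(\hat{\mathbf q},\hat{\mathbf m})}(\mathbf v)
&\le c(\hat{\mathbf q}(\mathbf v))-\mathbf v\cdot\hat{\mathbf q}(\mathbf v)+\pi_i(\mathbf v)+\pi_j(\mathbf v)\\
&=H(\mathbf v)-H(0,\mathbf v_{-i})-H(0,\mathbf v_{-j})\\
&\le h(W)-h(sy)-h(x).
\end{aligned}\tag{6}
$$
The last line holds because $W(0,\mathbf v_{-i})\ge sy$ and $W(0,\mathbf v_{-j})\ge x$ by (1).

If $W\le\max\{x,1/e\}$, then $h(W)\le h(x)$, so the regret is at most $-h(sy)\le1/e$.

Otherwise $W=px+sy>1/e$, so $x\in\mathcal U$. By convexity, $h(px+sy)-h(sy)$ is non-decreasing in $y$. The regret is thus at most
$$
h(px+sB)-h(x)-h(sB)\le\theta^\star-\beta^\star\log\beta^\star.\qquad\square
$$

This completes the proof of Corollary 1.

**Proof of Proposition 2.** *(i)* Consider profiles with at most one nonzero value in each group. Every pair $(x,y)\in[0,A]\times[0,B]$ arises in this way, and (6) holds with equality at such a profile whenever $W\ge1/e$.

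Since $A+sB\ge1$, one of the pairs $(A,0)$ and $(0,B)$ has $W\ge1/2$, and its regret is $-h(0)=1/e$. If $\mathcal U$ is nonempty and $u$ attains $\theta^\star$, the pair $(u,B)$ has $W\ge pu+sB\ge1/e$. Its regret is then at least $\theta^\star-h(sB)$.

*(ii)* Put $M=\max\{A,sB\}$ and $d=\min\{pA,sB\}$. Since $1=\max\{A,pA+sB\}$, we have $M\le1\le M+d$. As $h$ is non-decreasing and 1-Lipschitz, every $u\in[0,A]$ satisfies
$$
h(pu+sB)\le h(sB)+pA\qquad\text{and}\qquad h(pu+sB)\le h(u)+sB .
$$
With $h\ge-1/e$, this gives $\theta^\star-h(sB)\le1/e+d$. Hence
$$
1\le\lambda\le\frac{1+ed}{M}\le1+(1+e)\frac dM\le1+(1+e)\frac dA,
$$
and $d/A=\min\{\gamma,B/A\}/(1+\gamma)$.

*(iii)* Here $A=B=1$ and $p=1-s$. Since $0.48\,e<1.31$, it suffices to prove that
$$
G(s,u):=h(s+u-su)-h(s)-h(u)<0.48\qquad\text{for all }s,u\in[0,1].
$$
Raising either argument to $1/e$ from below does not decrease $G$, so assume $s,u\in[1/e,1]$. Put $t=(s+u)/2$, $\delta=(s-u)/2$ and $w=2t-t^2\in[t,1]$.

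On $[1/e,1]$ we have $h(t)=t\log t$ and $h''\ge1$, so $h(s)+h(u)\ge2h(t)+\delta^2$. Also $s+u-su=w+\delta^2$, so $h(s+u-su)\le h(w)+\delta^2$. Therefore
$$
G(s,u)\le D(t):=w\log w-2t\log t .
$$
For $t\in[1/e,1]$,
$$
D'(t)=2(1-t)(1+\log w)-2(1+\log t),\qquad
D''(t)=-2(1+\log w)-\frac{6-4t}{2-t}\le-2 .
$$
Taylor's formula at $t=1/2$ now gives
$$
D(t)\le D(\tfrac12)+\tfrac14D'(\tfrac12)^2=\log2+\tfrac34\log\tfrac34+\tfrac14(\log3-1)^2<0.4774+0.0025<0.48.\qquad\square
$$
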